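# Why Not Polynomials? Smoothed Backpropagation in the Bit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doron-Arad and Mossel showed that the activation function governs the bit complexity of backpropagation. Gradients of ReLU networks are computable in polynomial time, whereas for every non-linear polynomial activation the sign of one gradient coordinate is PosSLP-hard. We prove that exponentially small independent noise on the parameters removes this separation. We give a deterministic polynomial-time algorithm that never errs and, with overwhelming probability over the noise, returns the sign and leading digits of every gradient coordinate. It applies to every feedforward architecture, depth, dataset, polynomial activation and polynomial loss. Node values may be doubly exponentially large, and the contributions of different samples may cancel in exponentially many digits. For sigmoid, tanh, softplus, SiLU, GELU and piecewise-polynomial networks with polynomially bounded preactivations, we show that a perturbed gradient coordinate is either zero or at least singly exponential in size. In contrast, when weights are shared, the sign remains PosSLP-hard under perturbation. In the smoothed setting, the dividing line is therefore weight sharing and not the activation.

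## 1 Introduction

Backpropagation computes a gradient with few arithmetic operations. On a Turing machine these operations need not be cheap, since a network of depth $n$ with activation $x^2$ produces numbers with $2^{\Omega(n)}$ digits. Doron-Arad and Mossel [9] proved that this difficulty is inherent. For any non-linear polynomial activation, deciding the sign of one partial derivative of the empirical loss (Backprop-Sign) is as hard as PosSLP, for which no polynomial-time algorithm is known. For piecewise-linear activations the problem is in P. They proposed this dichotomy as a possible reason for the success of ReLU.

Their hard instances use weights chosen so that certain terms cancel exactly, and they caution that the result does not concern typical networks. Parameters in practice are initialized at random and updated with noise. This leads to the following question.

> *Is the gradient of a deep network hard to compute at typical parameters, or only at specially arranged ones?*

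We answer it in the smoothed model of Spielman and Teng [18]. An adversary chooses the network, the data and the parameters, and then only the parameters are perturbed.

### 1.1 Main Results

An instance $I$ consists of a network, a dataset and a polynomial loss, such as the square loss. It defines an empirical loss $L(\theta)$. Throughout, $N\ge|I|$ is an integer that also sets the accuracy.

A random rational vector $\theta$ is **$(N,q)$-perturbed** if its coordinates are independent, lie in $[-2^N,2^N]$, and satisfy
$$\Pr[\theta_j\in J]\le 2^N\big(|J|+2^{-q}\big)\quad\text{for every interval }J. \tag{1}$$
For example, one may add to an arbitrary center uniform noise of radius $2^{-N}$ on the grid $2^{-q}\mathbb Z$. The usual random initializations, truncated and rounded to that grid, also qualify.

A *float* is a number $2^e a$, where $a$ is rational and the integer $e$ is written in binary.

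**Theorem 1.1.** *There are a constant $c$ and a deterministic algorithm with the following properties. Its input is an instance $I$ with polynomial activations, a rational parameter vector $\theta$, and $N\ge |I|$. It runs in time polynomial in $N$ and the bit-length of $\theta$.*

- *On every input, it either reports failure or returns floats $g_j$ with*
$$|g_j-\partial_jL(\theta)|\le 2^{-N}\,|\partial_jL(\theta)|\quad\text{for all }j.$$
- *If $\theta$ is $(N,q)$-perturbed and $q\ge N^c$, it reports failure with probability at most $2^{-N}$.*

The error is relative, so the algorithm finds the exact sign of each coordinate and recognizes zeros. Nothing is assumed about the size of node values. The running time is polynomial in the *logarithm* of the inverse noise level.

The theorem also applies along a training run. Consider sign descent with fresh noise, $\theta\leftarrow\theta-\eta\,\mathrm{sign}\nabla L(\theta)+\xi$. Each iterate is perturbed conditionally on the past, so with high probability polynomially many steps can be carried out exactly in polynomial time. Without noise, one step is PosSLP-hard [9].

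Our second result treats smooth activations, whose complexity [9] left open, in the smoothed setting. We call *saturating* a class, defined in Section 4, that contains sigmoid, tanh, softplus, SiLU and GELU. Here they are exact real functions.

**Theorem 1.2.** *Fix a finite set of saturating activations. There is a constant $c$ for which the following holds. Suppose that every hidden activation is in this set or is piecewise polynomial, and that the output activations are polynomials. Let $\theta$ be $(N,q)$-perturbed with $q\ge N^c$.*

*With probability at least $1-2^{-N}$, if all preactivations lie in $[-N,N]$, then each coordinate of $\nabla L(\theta)$ is zero or has absolute value at least $2^{-N^c}$. Moreover, fixed-point backpropagation with $\mathrm{poly}(N)$ bits then determines each coordinate to relative error $2^{-N}$.*

For sigmoid and tanh networks whose inputs and parameters have polynomial magnitude, the condition on preactivations holds automatically for a polynomial $N$.

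Both theorems give each edge its own parameter. For Theorem 1.1 this is essential.

**Theorem 1.3.** *Fix $\sigma\in\mathbb Q[T]$ of degree at least 2. Given a straight-line program for an integer $n_P$, and $k$ in unary, one can construct in polynomial time a network with activations in $\{\sigma,\mathrm{id}\}$, two samples and the square loss. Each layer has one shared weight and one shared bias, and one additional edge has its own weight $w_*$.*

*Whenever the shared weights have absolute value at least $2^{-k}$ and $|w_*|\le2^k$, their signs and the sign of $\partial L/\partial w_*$ determine in polynomial time whether $n_P>0$.*

A smoothed polynomial-time algorithm for shared weights would thus put PosSLP in BPP.

| Sign of a gradient coordinate | Worst case [9] | Perturbed parameters |
|---|---|---|
| Piecewise-linear $\sigma$ | in P | in P |
| Polynomial $\sigma$ | PosSLP-hard | polynomial time (Thm. 1.1) |
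| Saturating $\sigma$, bounded preactivations | not treated | polynomial time (Thm. 1.2) |
| Polynomial $\sigma$, shared weights | PosSLP-hard | PosSLP-hard (Thm. 1.3) |

### 1.2 Discussion

**Why floating point is not enough.** Noise prevents cancellation inside one neuron on one sample. It does not prevent cancellation between samples, because all samples see the same weights.

For example, take $\sigma(x)=x^2$ and any parameters in $[2,4]$. A chain of $n$ neurons on the constant input 1 gives an output neuron the preactivation $H+wx$, with $H\ge2^{2^n}$. On the samples $x=\pm1$ with labels 0, the square loss has
$$\partial L/\partial w=2(H+w)^3-2(H-w)^3 .$$
The two contributions cancel in exponentially many digits on the whole parameter box.

**Our approach.** We treat the values of a neuron on all samples as a single object. We round this object so that *every* linear combination of the samples with short integer coefficients keeps its leading digits. The main work is to show that, at perturbed parameters, this kind of accuracy survives multiplication.

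**Limitations.** The noise has polynomially many random bits per parameter, and we do not optimize the polynomials. The results therefore make no claim about 16-bit hardware. They concern signs and leading digits, and not the exponentially distant digits behind the #P-hardness results of [9]. We leave open whether the bound on preactivations in Theorem 1.2 can be removed from its algorithmic conclusion.

### 1.3 Related Work

**Bit-model hardness.** PosSLP was introduced in [1], and [4] gives a conditional lower bound for it. It was applied to neural networks in [8, 9]. Our proof of Theorem 1.3 adapts the finite-difference multiplication gadget of [9] so that it works for unknown weights.

**Smoothed analysis.** Condition (1) is a discrete form of the bounded-density model of [2]. Perturbation is known to improve condition numbers [3] and to reduce the number of relevant input bits of real-RAM algorithms [10]. Inequality (4) below is an elementary estimate of this type. Such estimates do not show how to evaluate a polynomial of exponential degree; see [7] for the obstacles to accurate evaluation. Noise also does not help with every problem on networks: exact ReLU verification remains hard [17].

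**Vanishing gradients.** Gradients of ReLU networks at random initialization are analyzed in [12]. For a general polynomial of degree $\Delta$, the small-ball exponent is $1/\Delta$ [5]. Since $\Delta$ is exponential in the depth, this gives only doubly exponentially small lower bounds in the setting of Theorem 1.2.

**Tools.** Our rounding combines the Frank–Tardos decomposition [11], the gap argument for sparse sums [6], and zonotope enclosures from validated numerics [14].

**Organization.** Section 2 fixes the model. Sections 3, 4 and 5 treat Theorems 1.1, 1.2 and 1.3. The longer proofs are in the appendices.

## 2 Preliminaries

**Notation.** The letter $K$ denotes a bound of the form $2^{\mathrm{poly}(N)}$, which may grow from line to line. It never depends on $q$, on the bit-length of $\theta$, or on the working precision. The *weight* of a linear combination or a polynomial is the sum of the absolute values of its coefficients. The *size* of a rational object is its bit-length.

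**Networks.** A network is a directed acyclic graph. A source $u$ has the value $h_u=x_u$ of an input coordinate. Every other vertex has
$$z_v=b_v+\sum_{(u,v)\in E}w_{uv}h_u,\qquad h_v=\sigma_v(z_v).$$
The outputs are non-source vertices without outgoing edges. For $m$ rational samples $(x^{(i)},y^{(i)})$ and $\mathcal L\in\mathbb Q[X,Y]$, the empirical loss is
$$L(\theta)=\sum_{i=1}^m\ \sum_{o\text{ output}}\mathcal L\big(h_o(x^{(i)}),y^{(i)}_o\big).$$
Polynomials are given by listing all their rational coefficients, and breakpoints are rational. In Section 3 activations are non-constant, since a constant vertex can be replaced by a source. In [9] each edge has its own bias. Our proofs cover that convention too, because they allow several biases at a vertex.

**Straight-line programs.** A straight-line program starts from 1 and applies $+,-,\times$ to earlier values. PosSLP asks whether its last value $n_P$ is positive.

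**The batch algebra.** Let $A=(\mathbb R[\varepsilon]/\varepsilon^2)^m$, a commutative algebra of dimension $D=2m$. Write the $i$-th component of $a\in A$ as $a(i)+\varepsilon\dot a(i)$, and call the numbers $a(i)$ the *values* of $a$. A smooth function $\varphi$ acts on $A$ by
$$\varphi(a)_i=\varphi(a(i))+\varepsilon\varphi'(a(i))\dot a(i).$$
For all $a_1,\dots,a_D\in A$,
$$\prod_{i=1}^m\big(a_{2i-1}-a_{2i-1}(i)\big)\big(a_{2i}-a_{2i}(i)\big)=0, \tag{2}$$
because in component $i$ the $i$-th pair of factors is a multiple of $\varepsilon^2$.

An element of $A$ is *pure* if it lies in $\mathbb R^m$ or in $\varepsilon\mathbb R^m$. A linear functional is *pure* if it vanishes on one of these two subspaces.

**The gradient in the batch algebra.** Fix a parameter $\theta_*$ and let $G=\partial L/\partial\theta_*$. Evaluate the network on all samples at once, with $\theta_*$ replaced by $\theta_*+\tau\varepsilon$, where $\tau=1$. Then $x_u,z_v,h_v\in A$.

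Let $\lambda_*(a)=\sum_i\dot a(i)$. Let $c_{o,k}\in\mathbb Q^m$ list the coefficients of $T^k$ in $\mathcal L(\sigma_o(T),y_o^{(i)})$, for $i=1,\dots,m$. By the chain rule,
$$G=\sum_{o}\sum_{1\le k\le N^2}G_{o,k},\qquad G_{o,k}=\lambda_*\big(c_{o,k}\,z_o^k\big). \tag{3}$$

**Gates, monomials and terms.** The *gates* are the $z_v$ and $h_v$ of the non-source vertices, in topological order, with $h_v$ directly after $z_v$. A *monomial* is a formal product of gates and one pure rational constant of $A$. Its exponents are written in binary.

With polynomial activations, each gate is a sum $y=\sum_jw_jM_j$ of weight at most $W=2^{\mathrm{poly}(N)}$. The $M_j$ are monomials in earlier gates, called the *terms* of $y$.

- The terms of $z_v$ are $1$ and the values of the in-neighbors of $v$. Their coefficients are the parameters of $v$. If $\theta_*$ is the coefficient of a term $M$ of $z_v$, there is one more term $\varepsilon M$. Its coefficient is $\tau$, which we count as a parameter of $v$.
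- The terms of $h_v$ are $1,z_v,\dots,z_v^{\deg\sigma_v}$.

For a pure $\lambda$ and a monomial $g$, the function $\lambda(g)$ equals $\tau^0$ or $\tau^1$ times a function of $\theta$. The same holds for $G$. Differentiating such a function in $\tau$ at $\tau=1$ never increases its absolute value, so $\tau$ needs no noise.

## 3 Smoothed Complexity of Polynomial Networks

We derive Theorem 1.1 from three lemmas, proved in Appendix A. The first is the only one that uses randomness. It says that no term of a gate is much larger than the gate, even after multiplying by a monomial and combining samples.

**Lemma 3.1 (No cancellation).** *For every polynomial $Q$ there is a constant $c$ such that the following holds for $(N,q)$-perturbed $\theta$ with $q\ge N^c$. With probability at least $1-2^{-N}$, for every choice of $\theta_*$:*

1. *$|\lambda(fM)|\le K|\lambda(fy)|$ for every gate $y$, every term $M$ of $y$, every monomial $f$ in $y$ and earlier gates, and every pure rational functional $\lambda$, provided $f$ and $\lambda$ have size at most $Q(N)$.*
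2. *$|G_{o,k}|\le K|G|$ for all $o$ and $k$.*

For an integer $B$, let $\Lambda$ be the set of pure integer functionals of weight at most $2^B$. We measure an error $a\in A$ against a monomial $g$ by
$$\|a\|_g=\inf\{t\ge0:\ |\lambda(a)|\le t\,|\lambda(g)|\text{ for all }\lambda\in\Lambda\}\in[0,\infty].$$
This satisfies the triangle inequality, and $\|g\|_g\le1$. The next lemma is the core of the proof.

**Lemma 3.2 (Products).** *For every polynomial $Q_0$ there are polynomials $B$ and $Q$ with the following property. Suppose part 1 of Lemma 3.1 holds for $Q$, and let $g,g'$ be monomials of size at most $Q_0(N)$. Then, whenever $\|a\|_g$ and $\|a'\|_{g'}$ are finite,*
$$\|aa'\|_{gg'}\le K\,\|a\|_g\,\|a'\|_{g'} .$$

A *vector float* is $2^ev$ with mantissa $v\in\mathbb Q^D$. A *sparse vector* is a sum of vector floats, given as a list. An *enclosure* $(a;\zeta_1,\dots,\zeta_s)$ is the set $\{a+\sum_jt_j\zeta_j:|t_j|\le1\}$, where the center $a$ and the generators $\zeta_j$ are sparse vectors.

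**Lemma 3.3 (Rounding).** *Given an enclosure $(a;\zeta_1,\dots,\zeta_s)$ and positive integers $B,p$ in unary, one can compute in polynomial time an enclosure that contains it and has the following properties. It consists of at most $2D$ vector floats, with mantissas of size $\mathrm{poly}(D,B,p)$. The largest absolute exponent grows by at most an additive polynomial in the input length. For every $g$, its generators $\zeta'_j$ satisfy*
$$\sum_j\|\zeta_j'\|_g\le(s+1)\,2^{O(D)}\Big(\sum_j\|\zeta_j\|_g+2^{-p}\|a\|_g\Big).$$
*The sign of a sum of floats, and its value to relative error $2^{-p}$, are also computable in polynomial time.*

**Proof of Theorem 1.1.** We treat each $\theta_*$ in turn, with a precision $p=\mathrm{poly}(N)$ chosen below.

*Algorithm.* In topological order, we compute enclosures of all gates, all terms, and the monomials $z_o^k$ and $c_{o,k}z_o^k$. A constant has an exact enclosure with no generators. Each of the polynomially many remaining steps is of one of two kinds.

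- For a product, the enclosures $(a;\zeta_j)$ and $(a';\zeta'_l)$ give $(aa';\ a\zeta'_l,\ a'\zeta_j,\ \zeta_j\zeta'_l)$.
- For a gate $\sum_jw_jM_j$, we scale the enclosure of each $M_j$ by $w_j$, add the centers, and collect the generators.

After each step we apply Lemma 3.3.

Applying $\lambda_*$ to the enclosures of the $c_{o,k}z_o^k$ and using (3), we obtain sums of floats $\tilde G$ and $E$ with $|G-\tilde G|\le E$. Here $E$ is the sum of $|\lambda_*(\zeta)|$ over all generators of these enclosures. If $E\le2^{-N-3}|\tilde G|$, we return $\tilde G$ to relative error $2^{-N-3}$. Otherwise we report failure.

*Correctness and running time.* The enclosures are valid for every $\theta$, so a returned value is always correct. Rounding keeps the mantissas at a fixed polynomial size. One step at most doubles the largest exponent and adds a polynomial to it, so exponents have polynomially many bits.

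*Failure probability.* Let $Q_0$ bound the sizes of the monomials above. Take $B,Q$ from Lemma 3.2, with $Q$ also bounding the size of every $\lambda\in\Lambda$ and with $2^B\ge m$. Assume the event of Lemma 3.1.

Define the *width* of an enclosure of $g$ as $\sum_j\|\zeta_j\|_g$. If the width is $\omega$, the center satisfies $\|a\|_g\le1+\omega$.

Suppose all widths so far are at most $\omega\le1$. A product step gives width at most $K\omega$, by Lemma 3.2. So does a gate step, because part 1 of Lemma 3.1 with $f=1$ gives $\|\zeta\|_y\le K\|\zeta\|_{M_j}$. After rounding, the width is at most $K(\omega+2^{-p})$.

The same $K$ serves in every step. For a large enough polynomial $p$, all widths are therefore at most $2^{\mathrm{poly}(N)-p}\le 1$, where the polynomial does not depend on $p$. Since $\lambda_*\in\Lambda$, part 2 of Lemma 3.1 gives $E\le2^{\mathrm{poly}(N)-p}|G|$. We choose $p$ so that $E\le 2^{-N-4}|G|$. The test then succeeds, also when $G=0$. ∎

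## 4 Smoothed Complexity of Other Activations

A function on $\mathbb R$ is *Pfaffian* if it is a polynomial in $x$ and analytic functions $\varphi_1,\dots,\varphi_s$, where each $\varphi_j'$ is a polynomial in $x,\varphi_1,\dots,\varphi_j$.

**Definition 4.1.** A non-constant Pfaffian function $\sigma$ is *saturating* if there are constants $c_0,C_0>0$ and $a_0\in\mathbb R$ such that:

- $\sigma$ extends holomorphically to $\{|\mathrm{Im}\,z|<c_0(1+|\mathrm{Re}\,z|)\}$, and $|\sigma(z)|\le C_0(1+|z|)$ there;
- $|\sigma(x)-a_0|\le C_0e^{c_0x}$ for $x\le0$;
- $\sigma$ and $\sigma'$ can be evaluated at a rational $x$ to absolute error $2^{-p}$ in time polynomial in $p$, $|x|$ and the size of $x$.

Sigmoid, tanh and the Gaussian distribution function $\Phi$ are Pfaffian, and they are bounded on this region for $c_0=1/2$. It follows that sigmoid, tanh, softplus (an antiderivative of sigmoid), SiLU and $\mathrm{GELU}(x)=x\Phi(x)$ are saturating.

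We need a quantitative form of the fact that no power of such a function is a polynomial.

**Lemma 4.2.** *Let $\sigma$ be saturating, and let $k,l,R,s$ be positive integers. Then $|(\sigma^k)^{(l)}|\ge2^{-\mathrm{poly}(k+l+R+s)}$ on $[-R,R]$, outside a set of measure $2^{-s}$.*

The proof of Theorem 1.2 removes the vertices one at a time, from last to first. By (2), each removal only *adds* less than $D$ to the degree of the expression under study. This is why the lower bound is singly exponential. Both proofs are in Appendix B.

## 5 Complexity under Weight Sharing

**Proof of Theorem 1.3.** Let $d=\deg\sigma$, and let $\gamma$ be $d!$ times the leading coefficient of $\sigma$. For all reals $b$ and $a_j^{\pm}$,
$$\sum_{s\in\{\pm\}^d}s_1\cdots s_d\ \sigma\Big(b+\sum_{j=1}^da_j^{s_j}\Big)=\gamma\prod_{j=1}^d(a_j^+-a_j^-).$$
Indeed, every monomial in the expansion that omits some $a_j$ cancels. The bias $b$ does not appear on the right.

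*A layered circuit.* Put $\nu=2n_P-1$. This integer is nonzero, and it is positive exactly when $n_P$ is. We rewrite the program as a layered circuit in which each node is a sum of one or two signed products of $d$ distinct nodes of the previous level.

To do so, keep $d$ copies of 1 and two copies of every computed value at each level, and pad products with ones. Also copy an input $\xi\in\{\pm1\}$ from level to level, without using it elsewhere. The last level, numbered $r$, has one node $g_{\rm out}$ of value $\xi\nu$.

*The network.* Represent a node $g$ of level $l$ by two vertices $g^\pm$ with
$$h_{g^+}-h_{g^-}=\beta_l\cdot\mathrm{val}(g).$$
At level 0 these are sources. They hold $(X,0)$ for the value 1 and $(0,X)$ for the value $-1$, so $\beta_0=X$.

For each product $g_1\cdots g_d$ in a node $g$ and each $s\in\{\pm\}^d$, create a $\sigma$-vertex with in-neighbors $g_1^{s_1},\dots,g_d^{s_d}$. Connect it to the identity vertex $g^+$ if $s_1\cdots s_d$ equals the sign of that product in $g$. Otherwise connect it to the identity vertex $g^-$.

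If these two layers have shared weights $w$ and $w'$, the identity above gives $\beta_{l+1}=\gamma w'w^d\beta_l^d$, whatever the shared biases are.

The output is an identity vertex with two incoming edges. One comes from $g_{\rm out}^+$ and has the layer's weight $w''$. The other comes from a source holding $\xi$ and has weight $w_*$. The two samples are $\xi=\pm1$, both with label 0.

*The gradient.* By induction on the level, changing $\xi$ swaps the values of the two vertices of each copy of $\xi$. It therefore swaps the values of $g_{\rm out}^\pm$. For the square loss,
$$\partial L/\partial w_*=h_o|_{\xi=1}-h_o|_{\xi=-1}=w''\beta_r\nu+2w_* .$$
Choose an integer $X>2^{2k+1}$ of polynomial size with $|\gamma|2^{-k(d+1)}X^{d-1}\ge1$. Then $|\beta_l|\ge X$ for all $l$, so the derivative has the sign of $w''\beta_r\nu$. The recursion gives the sign of $\beta_r$ from the signs of the weights. ∎

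## A Deferred Proofs from Section 3

Let $t=(t_1,\dots,t_s)$ be polynomially many elements of $A$, all with values bounded by $K$. Call $a\in A$ *controlled by $t$* if $a=U(t)$ for a real polynomial $U$ of degree $\mathrm{poly}(N)$ and weight at most $K$. Substituting controlled elements into such a polynomial gives a controlled element.

**Lemma A.1.** *Let $a$ be controlled by $t$.*

*(a) The polynomial $U$ can be chosen of degree less than $D$.*

*(b) If $|a(i)|\ge1/K$ for all $i$, then $a^{-1}$ is controlled.*

*(c) If a smooth function $\varphi$ and its derivatives of order less than $D$ are bounded by $K$ on an interval containing all $a(i)$, then $\varphi(a)$ is controlled.*

*Proof.* (a) By (2), a product of $D$ of the $t_j$ is a combination of shorter products, with weight at most $(1+K)^D$. Use this to lower the degree polynomially many times.

(b) Solve $\prod_i(a-a(i))^2=0$ for $a^{-1}$.

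(c) The element $\varphi(a)$ is the value at $a$ of the Hermite interpolant of $\varphi$ at the nodes $a(1),a(1),\dots,a(m),a(m)$. In Newton's form, the coefficients of the interpolant are divided differences. One of order $j$ is at most $\max|\varphi^{(j)}|/j!$ in absolute value. ∎

### Proof of Lemma 3.1

*The good event.* Let $Q'$ be a sufficiently large polynomial in $N$ and $Q(N)$. For each $\theta_*$, the *test functions* are:

- $G$;
- $\lambda(g)$, for pure rational $\lambda$ and monomials $g$ of size at most $Q'$;
- $V(z_v(i))$, for $V\in\mathbb Q[T]$ of size at most $Q'$.

Together with their partial derivatives of order at most $Q'$, they form a family of $2^{\mathrm{poly}(N)}$ polynomials in $\theta$. Their degrees are at most some $\Delta=2^{\mathrm{poly}(N)}$.

Fix a member $F$ of the family, and fix all coordinates except $\theta_j$. If the resulting univariate polynomial is nonzero, then $\partial_jF/F=\sum_\xi1/(\theta_j-\xi)$, summed over its complex roots. Hence $|\partial_jF|\le\kappa|F|$ unless $\theta_j$ is within $\Delta/\kappa$ of the real part of a root. If the polynomial is zero, the inequality is trivial.

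By (1), the exception has probability at most $\Delta2^N(2\Delta/\kappa+2^{-q})$. Take $\kappa=2^{\mathrm{poly}(N)}$ and $c$ large, and apply a union bound. With probability at least $1-2^{-N}$, every test function satisfies
$$|\partial^\alpha F|\le\kappa^{|\alpha|}|F|\qquad(|\alpha|\le Q'). \tag{4}$$
As noted in Section 2, $\alpha$ may include $\tau$. We assume (4) from now on.

*A differential identity.* Let $z=z_v=\sum_jw_jM_j$, with bias $b$. Let $F=\lambda(f_0P(z))$, where $f_0$ is a monomial in gates before $z$. For $0\le e\le l$, summing over multi-indices in the parameters of $v$ gives
$$\sum_{|\alpha|=e}\binom e\alpha w^\alpha\,\partial^\alpha\partial_b^{\,l-e}F=\lambda\big(f_0\,z^eP^{(l)}(z)\big). \tag{5}$$
If $F$ is a test function and $l\le Q'$, this is at most $K|F|$ in absolute value. When $P$ has polynomial size, the choice $l=\deg P$ gives
$$|\lambda(f_0z^e)|\le K|\lambda(f_0P(z))|\qquad(0\le e\le\deg P). \tag{6}$$

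*Part 1 for $y=z$.* Write $f=f_0z^s$. Then $\partial_{w_j}\lambda(fz)=(s+1)\lambda(fM_j)$, and (4) gives the claim. In particular, $|z(i)|\ge1/\kappa$ for every $i$.

*Part 1 for $y=h=\sigma(z)$.* Let $d=\deg\sigma$, $f=f_0z^sh^k$ and $M=z^j$, where $j\le d$. Put
$$P=T^s\sigma^{k+1},\qquad \hat P=T^{s+j}\sigma^k .$$
We must show $|\lambda(f_0\hat P(z))|\le K|\lambda(f_0P(z))|$. If $\deg P<D$, this follows from (6), since $\deg\hat P\le\deg P$.

Suppose $\deg P\ge D$; the degree may now be exponential. Define $V_0=1$ and
$$V_{l+1}=\big(s\sigma+(k+1)T\sigma'-l\,(T\sigma)'\big)V_l+T\sigma V_l' .$$
By induction, $P^{(l)}=PV_l/(T\sigma)^l$. The polynomial $V=V_D$ has size polynomial in $N$ and $Q(N)$. Its degree is exactly $dD$, because $\deg P^{(D)}=\deg P-D$. With $U=T^j\sigma^{D-1}$, which has degree at most $dD$, we have
$$\hat P\,V=T^D\,P^{(D)}\,U .$$

Both $U(z)z^{-dD}$ and $V(z)z^{-dD}$ are controlled by $z^{-1}$. By (6) for the test functions $V(z(i))$, all values of the latter are at least $1/K$ in absolute value. Lemma A.1 gives $U(z)/V(z)=\sum_{e<D}\gamma_ez^{-e}$, with weight at most $K$. Therefore
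$$\hat P(z)=\sum_{e<D}\gamma_e\,z^{D-e}P^{(D)}(z),$$
and (5) with $l=D$ proves the claim.

*Part 2.* The function $G_{o,k}$ is homogeneous of degree $k$ in the parameters of $o$. The summands of other outputs do not depend on these parameters. For $l\ge1$, summing over multi-indices in the parameters of $o$ gives
$$\sum_{|\alpha|=l}\binom l\alpha w^\alpha\partial^\alpha G=\sum_{k\ge l}\frac{k!}{(k-l)!}\,G_{o,k}.$$
By (4), the left side is at most $K|G|$ in absolute value for $l\le N^2$. Solving this triangular integer system gives $|G_{o,k}|\le K|G|$. ∎

### Proof of Lemma 3.2

We expand each monomial into real multiples of short rational vectors, with little cancellation. The expansion depends on $\theta$ and is used only in the analysis. We first apply part 1 of Lemma 3.1 freely, and then check that one polynomial $Q$ covers all its uses.

**Claim A.2.** *For every gate $y$ and $0\le k\le2^{\mathrm{poly}(N)}$, there is a finite set $X(y,k)$ of real multiples of monomials with the following properties.*

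*(a) $y^k$ is a combination of elements of $X(y,k)$ with weight at most $K$.*

*(b) $|\lambda(fu)|\le K|\lambda(fy^k)|$ for all $u\in X(y,k)$, all $\lambda\in\Lambda$, and all monomials $f$ of polynomial size in $y$ and earlier gates.*

*(c) Each $u$ is a real number times a 0/1 vector times $k$ terms of $y$. At most $D$ of these terms have a constant factor other than 1.*

*Proof.* Let $y=\sum_jw_jM_j$. Applying part 1 of Lemma 3.1 at most $D$ times gives
$$|\lambda(f\,y^{k-|\alpha|}M^\alpha)|\le K|\lambda(fy^k)|\qquad(|\alpha|\le\min(k,D)). \tag{7}$$
If $k\le D$, take the $M^\alpha$ with $|\alpha|=k$. The weight in (a) is then at most $W^D$.

Now let $k>D$. The multinomial expansion has weight up to $W^k$, which is too large. We instead group together the samples on which $y$ is nearly proportional to a single term.

*Ratios.* Since 1 is a term of every gate, Lemma 3.1 with $f=1$ and $\lambda(a)=a(i)$ shows that every gate is invertible. It also shows that the ratios $t_j=M_j/y$ have values bounded by $K$.

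We have $\sum_jw_jt_j(i)=1$, so for each $i$ some $|t_j(i)|$ is at least $1/W$. This is not the term containing $\varepsilon$, whose values are 0. If it is an input $x_u$, we use the term 1 instead, losing a factor at most $2^N$. Thus each sample has a term with constant factor 1 whose ratio is at least $\rho_0=2^{-N}/W$ in absolute value.

*Clusters.* Let $\eta=\rho_0/(2mk)$. Join two samples $i,i'$ if $|t_j(i)-t_j(i')|\le\eta$ for all $j$. Let $C$ be a connected component, with indicator vector $e_C$.

We show that $e_C$ is controlled by $t$. For $i\in C$ and $i'\notin C$, choose $j=j(i,i')$ with $|t_j(i)-t_j(i')|>\eta$, and set
$$\pi_i=\prod_{i'\notin C}\Big(\frac{t_j-t_j(i')}{t_j(i)-t_j(i')}\Big)^2 .$$
Then $\pi_i$ vanishes in every component outside $C$, and $\pi_i(i)=1$. Hence $e_C=1-\prod_{i\in C}(1-\pi_i)^2$. This is controlled, because $1/\eta\le2^{\mathrm{poly}(N)}$.

*Expansion on a cluster.* Fix $i_0\in C$ and a term $M_\circ$ with constant factor 1 such that $\rho=t_\circ(i_0)$ satisfies $|\rho|\ge\rho_0$. On $C$ we have $|t_\circ(i)-\rho|\le m\eta\le|\rho|/(2k)$. So all values of $e_Ct_\circ/\rho$ and of $a=e_C\rho/t_\circ$ lie in $[0,1+1/k]$. On this interval, the $j$-th derivative of $T^{k'}$ is at most $3k^j$ for every $k'\le k$.

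Apply Lemma A.1 with the single controlling element $a$. It gives $a^k=\sum_{l<D}\gamma_la^l$, with weight at most $K$. Multiplying by $e_C\rho^{-k}M_\circ^k$, we obtain
$$e_Cy^k=\sum_{l<D}\gamma_l\,\rho^{\,l-k}e_CM_\circ^{k-l}\,y^l .$$
Expand $y^l$, which costs weight at most $W^D$, and sum over the clusters. This proves (a) and (c) for the set of elements
$$u=\rho^{\,l-k}e_CM_\circ^{k-l}M^\alpha,\qquad|\alpha|=l<D .$$

For (b), note that $u/y^k=(e_Ct_\circ/\rho)^{k-l}\,t^\alpha$. By Lemma A.1, this is a combination of weight at most $K$ of the $t^\beta$ with $|\beta|<D$. Since $y^kt^\beta=y^{k-|\beta|}M^\beta$, inequality (7) gives (b). ∎

*Atoms.* Let there be $n$ gates. Starting from $g_n=g$, obtain $g_{j-1}$ from $g_j$ by replacing the power $y^k$ of the $j$-th gate with any element of $X(y,k)$. The possible results $g_0$ are the *atoms* of $g$.

By (a), $g$ is a combination of its atoms with weight at most $K^n$. For such sequences starting from $g$ and $g'$, two applications of (b) give
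$$|\lambda(g_{j-1}g'_{j-1})|\le K|\lambda(g_{j-1}g'_j)|\le K^2|\lambda(g_jg'_j)| .$$
The same $K$ serves at every gate, so the losses only multiply. After renaming $K$, the weight is at most $K$, and
$$|\lambda(uu')|\le K|\lambda(gg')|\quad\text{for all atoms }u\text{ of }g\text{ and }u'\text{ of }g'. \tag{8}$$

*Sizes.* By (c), a replacement multiplies the total degree by at most $N$. It multiplies the rational constant by a 0/1 vector and by at most $D$ constants of the form $x_u$, $\varepsilon$ or $\varepsilon x_u$.

All monomials that occur therefore have size bounded by a polynomial in $N$ and $Q_0(N)$, *independent of $B$, $Q$ and $K$*. In particular, every atom is a real multiple of a pure rational vector of this size. We choose $B$ from this bound in the next paragraph, and then choose $Q$ to cover these monomials and $\Lambda$.

*Conclusion.* Among the atoms of $g$, choose a basis $u_1,\dots,u_s$ of their span with maximal volume. By Cramer's rule, every atom has coordinates in $[-1,1]$. So the coordinates of $g$ are at most $K$ in absolute value.

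Complete this basis to a basis of $A$ with standard unit vectors. Every basis vector is pure and is a real multiple of a rational vector of polynomial size. Hence each coordinate functional is a real multiple of a pure integer functional of weight at most $2^B$, for a suitable polynomial $B$.

By the definition of $\|\cdot\|_g$, each coordinate of $a$ is at most $\|a\|_g$ times the corresponding coordinate of $g$, in absolute value. The coordinates of $g$ along the added unit vectors are zero. Thus $a$ is a combination of atoms of $g$ with weight at most $DK\|a\|_g$. The same holds for $a'$ and $g'$. Multiplying the two combinations and applying (8) proves the lemma. ∎

### Proof of Lemma 3.3

*Sums of floats.* Clear denominators so that the mantissas are nonzero integers, and sort the terms by exponent. Let $S$ be the sum of the absolute values of the mantissas.

If the top exponent exceeds the next by more than $p+2+\log_2S$, the top term approximates the sum to relative error $2^{-p-1}$. Otherwise, merge the top two terms, discard the result if it is zero, and repeat. Each merge adds $O(p+\log S)$ bits to one mantissa. This gives the sign and the leading digits in polynomial time.

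*Decomposition.* This step follows Frank and Tardos [11]. We write a sparse vector $a$ as $\sum_{j\le D}\gamma_jv_j$. Here the $\gamma_j>0$ are sums of floats, the $v_j\in\mathbb Z^D$ have size $\mathrm{poly}(D,B)$, and
$$\sum_j\gamma_j|\lambda(v_j)|\le3|\lambda(a)|\qquad(\lambda\in\Lambda). \tag{9}$$

Let $\eta=2^{-B}/(4D)$ and $k_{\max}=2^{D^2}\eta^{-D}$. Given a rational vector $u'$, the algorithm of [15] finds in polynomial time an integer $1\le k\le k_{\max}$ and $v\in\mathbb Z^D$ with $\|ku'-v\|_\infty\le\eta$.

Start from $a_1=a$. While $a_j\ne0$, approximate $u=a_j/\|a_j\|_\infty$ within $\eta/k_{\max}$ by a rational vector, and apply this algorithm. It gives $k$ and $v_j$ with $\|ku-v_j\|_\infty\le2\eta<1$. Put
$$\gamma_j=\|a_j\|_\infty/k,\qquad a_{j+1}=a_j-\gamma_jv_j.$$

The vector $v_j$ equals $ku$ in each coordinate where $u$ is $0$ or $\pm1$. So the support shrinks, and there are at most $D$ rounds. Each round applies a rational linear map of polynomial size to the mantissas, so the running time is polynomial. We also have
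$$\gamma_j\|v_j\|_\infty=\|a_j\|_\infty,\qquad \|a_{j+1}\|_\infty\le2\eta\gamma_j\le\|a_j\|_\infty .$$

Given $\lambda$, let $j$ be the first index with $\lambda(v_j)\ne0$. If there is none, (9) is trivial. Otherwise $|\lambda(v_j)|\ge1$, while
$$\sum_{l>j}\gamma_l|\lambda(v_l)|\le D\,2^B\cdot2\eta\gamma_j=\gamma_j/2 .$$
This proves (9).

*Rounding.* Decompose the center and each generator in this way. Approximate each $\gamma_j$ to relative error $2^{-p-1}$ by a float $\tilde\gamma_j$ with $O(p)$ mantissa bits.

Replace the center by $\sum_j\tilde\gamma_jv_j$, and add the generators $2^{-p}\tilde\gamma_jv_j$. Replace each old generator by the vectors $2\tilde\gamma_jv_j$ from its own decomposition. The new enclosure contains the old one and has at most $(s+1)D$ generators. By (9), each generator $\zeta$ satisfies
$$\|\zeta\|_g\le12\max\{\|\zeta_1\|_g,\dots,\|\zeta_s\|_g,\,2^{-p}\|a\|_g\}.$$

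*Reducing the number of generators.* Repeatedly select a generator farthest, in Euclidean distance, from the span of those already selected, until they span all the generators. Squared distances are floats, so this takes polynomial time.

By the greedy choice, the $l$-th Gram–Schmidt coordinate of any generator is at most that of the $l$-th selected one, in absolute value. Back substitution then shows that every generator has coordinates of absolute value at most $2^D$ in the selected basis.

Keep only the selected generators, each multiplied by the least power of two above $(s+1)D2^D$. The result contains the previous enclosure and satisfies the stated bounds. ∎

## B Deferred Proofs from Section 4

We use two classical results.

- **Khovanskii's bound [13].** A nonzero Pfaffian function on $\mathbb R$, defined by $s\ge1$ functions $\varphi_j$ and polynomials of degree at most $\Delta$, has at most $2^{O(s^2)}\Delta^{O(s)}$ zeros.
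- **Cartan's estimate [16, Lecture 11].** Let $\psi$ be holomorphic with $|\psi|\le1$ on the closed disc of radius $2e\rho$ about $\zeta_0$, with $\psi(\zeta_0)\ne0$, and let $0<\eta<1$. On the concentric disc of radius $\rho$, outside discs whose radii sum to at most $\eta\rho$,
$$\log\frac1{|\psi|}\le C\log\frac2\eta\cdot\log\frac1{|\psi(\zeta_0)|},$$
where $C$ is an absolute constant.

### Proof of Lemma 4.2

*One point.* Let $P=\sigma^k$. Fix $x_0$ with $|\sigma(x_0)|\ne|a_0|$. Then $|P(x_0)-a_0^k|\ge c_1^k$ for a constant $c_1>0$.

Let $X=C_1(k+l)\ge|x_0|$, and put $\mu=(2X)^l\max_{[-2X,2X]}|P^{(l)}|$. On $[-2X,2X]$, the function $P-a_0^k$ is within $\mu$ of its Taylor polynomial of degree less than $l$.

By saturation, this polynomial is at most $C_2^ke^{-c_0X}+\mu$ in absolute value on $[-2X,-X]$. By Chebyshev's extremal inequality, it is at most $10^l$ times that bound at $x_0$. Hence
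$$c_1^k\le10^l\big(C_2^ke^{-c_0X}+\mu\big)+\mu .$$
For a large constant $C_1$, this gives a point $x_1\in[-2X,2X]$ with $|P^{(l)}(x_1)|\ge2^{-\mathrm{poly}(k+l)}$.

*Most points.* Let $\psi(\zeta)=P^{(l)}(\sinh\zeta)$ and $Y=\operatorname{arsinh}(R+2X)$. For a small constant $\rho$, the function $\sinh$ maps the strip $|\mathrm{Im}\,\zeta|\le2e\rho$ into the region of Definition 4.1, even with $c_0/2$ in place of $c_0$. By Cauchy's inequalities, $|\psi|\le2^{\mathrm{poly}(k+l+R)}$ on the part of the strip with $|\mathrm{Re}\,\zeta|\le Y+1$. Divide $\psi$ by this bound.

Start at $\zeta_0=\operatorname{arsinh}x_1$. By Cartan's estimate with $\eta=1/10$, we can move $\zeta_0$ along the real axis by between $\rho/2$ and $\rho$, in either direction, while multiplying $\log(1/|\psi(\zeta_0)|)$ by at most a constant.

After $O(Y)$ moves, the discs of radius $\rho$ about the visited points cover $[-Y,Y]$. The total factor lost is $e^{O(Y)}=\mathrm{poly}(R+X)$.

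Apply the estimate once more at each visited point, with $\eta=2^{-s}/\mathrm{poly}(R+X)$. Since $\sinh$ stretches lengths in this range by $O(R+X)$, the lemma follows. ∎

### Proof of Theorem 1.2

Fix $\theta_*$ and a *pattern*, that is, a choice of one piece for each pair of a piecewise-polynomial vertex and a sample. There are $2^{\mathrm{poly}(N)}$ choices. It suffices to make the failure probability for each of them smaller than any prescribed $2^{-\mathrm{poly}(N)}$.

Under the fixed pattern, each activation is saturating or is a polynomial with coefficients in $\mathbb Q^m$. The function $G$ is then analytic in $\theta$. If $G\equiv0$ there is nothing to prove, so assume $G\not\equiv0$.

*A chain of functions.* We construct a fixed sequence $F_0=G,F_1,\dots,F_n$, with $n\le N$, of functions that are not identically zero. For $j\ge1$, $F_j$ is $\lambda_*$ of a monomial in the $h_v$, and each step removes the last vertex that occurs. We show that
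$$|F_{j+1}|\le K\max_{|\beta|\le\mathrm{poly}(N)}|\partial^\beta F_j| \tag{10}$$
whenever the preactivations lie in $[-N,N]$, outside an event of negligible probability.

Write $F_j=\lambda_*(fP(z))$, where $z=z_v=\sum_iw_iM_i$, $P=\sigma_v^k$ with $k\ge1$, and $f$ involves only earlier vertices.

Suppose first that $P=\sum_ep_eT^e$ is a polynomial. Then $F_j$ is a polynomial in the parameters of $v$. Its coefficients are positive integer multiples of the functions $\lambda_*(fp_eM^\alpha)$ with $|\alpha|\le e$. All such $\alpha$ occur, because 1 is a term.

One of these functions is not identically zero. By (2), we can choose one with $|\alpha|<D$. Call it $F_{j+1}$. Taylor expansion about $\theta$ expresses each coefficient through the derivatives at $\theta$, with weight at most $K$. This gives (10). By (3), the same argument produces $F_1$ from $G$, using the parameters of one output.

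Suppose next that $\sigma_v$ is saturating. At each $\theta$, interpolation writes $P(z)$ as a polynomial in $z$ of degree less than $D$. So some $F_{j+1}=\lambda_*(fM^\alpha)$ with $|\alpha|<D$ is not identically zero.

Let $l=2D$. As in (5), for each $e<D$ the quantity $\lambda_*(fM^\alpha z^eP^{(l)}(z))$ is a combination of derivatives of $F_j$ of order $l$, with weight at most $W^D$.

The value $z(i)$ is the bias of $v$ plus a quantity independent of that bias. By Lemma 4.2 and Khovanskii's bound, the set $\{x\in[-N,N]:|P^{(l)}(x)|<1/K\}$ has negligible measure and consists of $2^{\mathrm{poly}(N)}$ intervals. By (1), the probability that some $z(i)$ lies in it is negligible.

Outside that event, Cauchy's inequalities and Lemma A.1 give $P^{(l)}(z)^{-1}=\sum_{e<D}\gamma_ez^e$, with weight at most $K$. Thus
$$F_{j+1}=\sum_{e<D}\gamma_e\,\lambda_*\big(fM^\alpha z^eP^{(l)}(z)\big),$$
which proves (10).

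Each step adds less than $D$ to the total degree. So every exponent $k$ is at most $ND$, and all constants have polynomial size. The last function $F_n$ is a nonzero rational number of polynomial size, so $|F_n|\ge1/K$.

*From derivatives to values.* Let $F$ be some $F_j$ or one of the derivatives in (10), and fix $t>0$. On a coordinate line, $F$ is Pfaffian with $s\le\mathrm{poly}(N)$ and $\Delta\le2^{\mathrm{poly}(N)}$.

The set where $|F'|\ge t$ therefore consists of $2^{\mathrm{poly}(N)}$ intervals. On each of them, $|F|<t/\kappa$ holds only on a subinterval of length at most $2/\kappa$. By (1), for every coordinate $i$,
$$\Pr\big[\,|\partial_iF|\ge t\text{ and }|F|<t/\kappa\,\big]\le2^{\mathrm{poly}(N)}\big(1/\kappa+2^{-q}\big),$$
uniformly in $t$. This is negligible for a large $\kappa=2^{\mathrm{poly}(N)}$ and a large $c$.

Apply this bound to the derivatives in (10), one order at a time. For any fixed $t$, it shows that $|F_{j+1}|\ge t$ implies $|F_j|\ge t/K$, except with negligible probability. Going from $F_n$ back to $F_0$ gives $|G|\ge K^{-n-1}=2^{-\mathrm{poly}(N)}$.

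*Computation.* By (1) applied to the biases, all preactivations are at distance at least $1/K$ from all breakpoints, except with negligible probability. On the relevant range, each piece of an activation and its derivative are bounded by $K$ and are $K$-Lipschitz.

Each operation of backpropagation therefore amplifies absolute errors by at most $K$. With $\mathrm{poly}(N)$ bits, the correct pieces are selected and the final error is less than $2^{-N}$ times the lower bound just proved. Reporting results below half of that bound as zero completes the proof. ∎
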